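# A Short Consistency Proof for the Dependent Cross-Entropy Loss in Learning to Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

In *learning to defer* (L2D), a model may pass an instance to a human expert instead of classifying it. Wei et al. (2024) introduced the *dependent cross-entropy* (DCE) loss for this task, and their main theorem states that it is consistent. Their proof consists of three arguments by contradiction, each with its own expansion of the risk. In this paper, we give a short direct proof. We write the conditional risk as a minimum of smooth functions, which lets us differentiate at any minimizer. Two partial derivatives then show that a single increasing function maps the top class score to the accuracy of the model and the deferral score to the accuracy of the expert. One exchange of class scores finishes the proof, with all ties included. As by-products, we correct the class confidence estimator of the DCE loss and obtain a regret transfer bound.

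## 1. Introduction

When mistakes are costly, as in medical diagnosis, it is useful for a classifier to hand some cases to a person. *Learning to Defer* (L2D) (Madras et al., 2018; Mozannar & Sontag, 2020) trains the classifier and this hand-over rule together. The target is the 0-1-deferral risk, which is the error rate of the combined system. Since this risk is hard to optimize, one minimizes a continuous surrogate instead. A surrogate is called *consistent* if its minimizers also minimize the target.

Mozannar & Sontag (2020) gave a consistent softmax surrogate. Verma & Nalisnick (2022) and Cao et al. (2023) designed consistent surrogates whose estimates of the expert's accuracy are bounded. In these three works, consistency is proved by recovering the class posterior and the expert's accuracy from the minimizer. Wei et al. (2024) proposed the *dependent cross-entropy* (DCE) loss and remarked that this route was not available for it. They proved consistency (their Theorem 4.1) by comparing a supposed minimizer with three rearrangements of itself. More recent analyses (Mao et al., 2024; Liu et al., 2026; Montreuil et al., 2026) concern other surrogates, and we know of no other proof for the DCE loss.

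This raises a question: can the consistency of the DCE loss be read directly from its first-order conditions? We show that it can, without solving them. At a minimizer $\boldsymbol s$ with top label $q$, two of the conditions read

$$
\mathbb P(Y=q|\boldsymbol x)=h(s_q),\qquad \mathbb P(Y=M|\boldsymbol x)=h(s_\perp),
$$

where $M$ is the expert's prediction and $s_\perp$ is the deferral score. The function $h$ depends on the minimizer, but it is strictly increasing and it is the same in both equations. The two scores are therefore ordered as the two accuracies are.

Our contributions are the following:

- We express the conditional DCE risk as a minimum of smooth functions. (Section 3.2)
- We prove the consistency theorem of Wei et al. (2024) with no case analysis, for every distribution and with ties included. (Section 4.1)
- We show that the class softmax of a DCE minimizer overstates the accuracy of the model, and we give the exact formula. (Section 4.2)
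- We prove a regret transfer bound, which applies even when no minimizer exists. (Section 4.3)

The whole consistency proof consists of Proposition 3.1 and Appendix A. It does not use the last two contributions.

## 2. Preliminaries

This section fixes the notation and recalls the DCE loss.

### 2.1. Problem Setting

Let $\mathcal X\subseteq\mathbb R^d$, let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and let $\mathcal Y^\perp=\mathcal Y\cup\{\perp\}$, where $\perp$ stands for deferral. The feature, label and expert prediction $(X,Y,M)$ have an arbitrary joint distribution on $\mathcal X\times\mathcal Y\times\mathcal Y$. All functions of $\boldsymbol x$, including tie-breaking rules, are taken to be measurable. The 0-1-deferral risk of $f:\mathcal X\to\mathcal Y^\perp$ is

$$
R^\perp_{01}(f)=\mathbb E\big[\mathbb I_{f(X)\ne\perp}\mathbb I_{f(X)\ne Y}+\mathbb I_{f(X)=\perp}\mathbb I_{M\ne Y}\big].
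$$

For a given $\boldsymbol x$, we write

$$
\eta_y=\mathbb P(Y=y|\boldsymbol x),\qquad \alpha=\mathbb P(Y=M|\boldsymbol x),\qquad r\in\arg\max_{y\in\mathcal Y}\eta_y .
$$

Predicting $y$ fails with probability $1-\eta_y$, and deferring fails with probability $1-\alpha$. Hence, for any choice of $r$, the following rule minimizes $R_{01}^\perp$ (Mozannar & Sontag, 2020):

$$
f^*(\boldsymbol x)=\begin{cases}\perp,&\alpha>\eta_r,\\ r,&\text{otherwise.}\end{cases}\tag{1}
$$

Subtracting $\mathbb P(Y=M=r|\boldsymbol x)$ from both sides turns the condition $\alpha>\eta_r$ into

$$
\mathbb P(Y\ne r,Y=M|\boldsymbol x)>\mathbb P(Y=r,M\ne Y|\boldsymbol x).\tag{2}
$$

Written with condition (2), the rule (1) is the *dependent Bayes optimality* of Wei et al. (2024).

### 2.2. Consistent Surrogate Losses for L2D

A scoring function $g:\mathcal X\to\mathbb R^{K+1}$ outputs a vector $\boldsymbol s=g(\boldsymbol x)$ indexed by $\mathcal Y^\perp$. We call any $q\in\arg\max_{y\in\mathcal Y}s_y$ a *top label* of $\boldsymbol s$. The decision $\varphi(\boldsymbol s)$ is $\perp$ if $s_\perp>s_q$, and is a top label otherwise. For $a\in\mathbb S\subseteq\mathcal Y^\perp$, let $\psi^a_{\mathbb S}(\boldsymbol s)=e^{s_a}/\sum_{b\in\mathbb S}e^{s_b}$.

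The loss of Mozannar & Sontag (2020) uses the softmax over $\mathcal Y^\perp$. The loss of Cao et al. (2023) uses the softmaxes over $\mathcal Y$ and $\mathcal Y^\perp\setminus\{q\}$. The DCE loss of Wei et al. (2024) uses all three:

$$
L^\perp_{\rm DCE}(\boldsymbol s,y,m)=-\mathbb I_{y\ne m}\log\psi^y_{\mathcal Y^\perp}(\boldsymbol s)-\mathbb I_{y=m}\Big(\log\psi^y_{\mathcal Y}(\boldsymbol s)+\log\psi^\perp_{\mathcal Y^\perp\setminus\{q\}}(\boldsymbol s)\Big).
$$

It is nonnegative, and its value does not depend on which top label $q$ is used. Its conditional risk and its risk are

$$
C(\boldsymbol s;\boldsymbol x)=\mathbb E\big[L^\perp_{\rm DCE}(\boldsymbol s,Y,M)\,\big|\,X=\boldsymbol x\big],\qquad R^\perp_{\rm DCE}(g)=\mathbb E\big[C(g(X);X)\big].
$$

We write $C(\boldsymbol s)$ when $\boldsymbol x$ is fixed.

## 3. A New Formulation of the Conditional Risk

We first explain where the length of the existing proof comes from, and then give the formulation that avoids it.

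### 3.1. Limitation of the Existing Proof

Wei et al. (2024, Appendix A) exclude three failures in turn: a wrong top label, an unwarranted deferral, and a missed deferral. Each time, they exchange two scores and expand the change of risk over the probabilities $\mathbb P(Y=y,M=y|\boldsymbol x)$ and $\mathbb P(Y=y,M\ne y|\boldsymbol x)$. The third computation must also track the top label, which may change when a class score is exchanged with $s_\perp$.

In addition, exchanging equal scores changes nothing. These comparisons alone therefore do not exclude $s_q=s_r$ when $\eta_q<\eta_r$, or $s_\perp=s_q$ when $\alpha>\eta_r$. Both can produce a suboptimal decision.

### 3.2. A Minimum of Smooth Functions

The loss is nonsmooth only because $q$ varies with $\boldsymbol s$, so we freeze this index. Let $Z=\sum_{a\in\mathcal Y^\perp}e^{s_a}$. For each label $k\in\mathcal Y$, define the smooth function

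$$
C_k(\boldsymbol s)=-\sum_{y\in\mathcal Y}\eta_ys_y-\alpha s_\perp+(1-\alpha)\log Z+\alpha\log(Z-e^{s_\perp})+\alpha\log(Z-e^{s_k}).\tag{3}
$$

**Proposition 3.1** (Conditional risk of the DCE loss)**.** *If $q$ is a top label of $\boldsymbol s$, then*

$$
C(\boldsymbol s)=C_q(\boldsymbol s)=\min_{k\in\mathcal Y}C_k(\boldsymbol s).\tag{4}
$$

*If $\boldsymbol s'$ is obtained from $\boldsymbol s$ by exchanging $s_q$ and $s_r$, then*

$$
C(\boldsymbol s')=C(\boldsymbol s)-(\eta_r-\eta_q)(s_q-s_r)\le C(\boldsymbol s).\tag{5}
$$

*Proof.* The loss equals $-s_y+\log Z$ if $y\ne m$, and $-s_y-s_\perp+\log(Z-e^{s_\perp})+\log(Z-e^{s_q})$ if $y=m$. Its conditional expectation is thus $C_q(\boldsymbol s)$. Only the last term of (3) depends on $k$, and it is smallest at $k=q$. This proves (4). The exchange preserves $Z$, $s_\perp$ and the largest class score, so only $-\sum_y\eta_ys_y$ changes. This proves (5). ∎

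## 4. Analysis of the Dependent Surrogate Loss

We now state the consistency theorem, followed by two further consequences of Proposition 3.1.

### 4.1. Consistency of the DCE Loss

**Theorem 4.1** (Consistency of $L^\perp_{\rm DCE}$; Wei et al., 2024)**.** *Let $g^*$ minimize $R^\perp_{\rm DCE}$ over all scoring functions. Then, for almost every $\boldsymbol x$:*

1. *every top label of $g^*(\boldsymbol x)$ maximizes $\eta_y$ over $y\in\mathcal Y$;*
2. *$\varphi(g^*(\boldsymbol x))=\perp$ if and only if $\alpha>\eta_r$, that is, if and only if (2) holds.*

*Hence $\varphi\circ g^*$ is almost surely the dependent Bayes optimal rule, and $L^\perp_{\rm DCE}$ is consistent.*

The proof is in Appendix A. In outline, (4) shows that a minimizer of $C$ also minimizes the smooth function $C_q$. Since $s_q$ and $s_\perp$ enter the logarithmic terms of $C_q$ symmetrically, their first-order conditions share one function $h$. By (5), exchanging $s_q$ and $s_r$ gives another minimizer with the same $h$, which forces $\eta_q=\eta_r$.

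Several ingredients have precedents. The exchange (5) is the first of the three used by Wei et al. (2024). Combining an exchange with a first-order condition goes back to the order-preservation arguments of Zhang (2004), and Mozannar & Sontag (2020) analyzed their L2D loss by differentiation. The second summand of $h$ in (7) below is the map behind the maxima-preserving property of the asymmetric softmax (Cao et al., 2023, Proposition 1). Montreuil et al. (2026) differentiate that asymmetric loss with the top label fixed. What we add is the minimum formula (4) and the common function $h$ for the DCE loss. They replace both exchanges involving $s_\perp$, and they settle the ties.

### 4.2. Confidence Estimation via the DCE Loss

One might hope to shorten the proof further by using the identity $\eta_y=\psi^y_{\mathcal Y}(g^*(\boldsymbol x))$, which is asserted in Appendix B of Wei et al. (2024). That identity does not hold.

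**Proposition 4.2.** *If $\boldsymbol s$ minimizes $C$ and has top label $q$, then*

$$
\eta_q=\alpha\,\psi^q_{\mathcal Y}(\boldsymbol s)+(1-\alpha)\,\psi^q_{\mathcal Y^\perp}(\boldsymbol s)<\psi^q_{\mathcal Y}(\boldsymbol s).
$$

The proof and a numerical example are in Appendix B. The discrepancy arises because their derivation minimizes the class cross-entropy term on its own, although the remaining terms also depend on the class scores. Their estimator of $\alpha$ is correct. Substituting it above gives an estimator of the model's accuracy that is exact at every minimizer.

### 4.3. Regret Transfer Bound

Theorem 4.1 concerns exact minimizers, and these need not exist, for example when the labels are deterministic. The next bound holds regardless.

**Proposition 4.3.** *Every scoring function $g$ satisfies*

$$
R^\perp_{01}(\varphi\circ g)-R^\perp_{01}(f^*)\le\sqrt{2\Big(R^\perp_{\rm DCE}(g)-\inf_{g'}R^\perp_{\rm DCE}(g')\Big)} .
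$$

The proof is in Appendix C. It follows the usual scheme of a pointwise bound and Jensen's inequality (Bartlett et al., 2006). Cao et al. (2023, Theorem 3) obtained the same constant for their asymmetric softmax loss.

## 5. Conclusion

We gave a direct proof that the DCE loss is consistent, using one formula for the conditional risk, two partial derivatives and one exchange of class scores. Deferral, acceptance and ties are all handled by the same pair of equations. The same formula also identifies the model's accuracy at a minimizer and yields a regret transfer bound.

## A. Proof of Theorem 4.1

As usual, $g^*(\boldsymbol x)$ minimizes $C(\cdot\,;\boldsymbol x)$ for almost every $\boldsymbol x$. Indeed, $R^\perp_{\rm DCE}(g^*)\le R^\perp_{\rm DCE}(0)<\infty$. For each $\boldsymbol v\in\mathbb Q^{K+1}$, the set where $C(\boldsymbol v;\boldsymbol x)<C(g^*(\boldsymbol x);\boldsymbol x)$ is null, since otherwise replacing $g^*$ by $\boldsymbol v$ there would lower the risk. These vectors form a countable dense set, and $C$ is continuous by (4). Fix such an $\boldsymbol x$.

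Let $\boldsymbol s$ be any minimizer of $C$, and let $q$ be any of its top labels. By (4), $C_q(\boldsymbol v)\ge C(\boldsymbol v)\ge C(\boldsymbol s)=C_q(\boldsymbol s)$ for all $\boldsymbol v$, so $\nabla C_q(\boldsymbol s)=0$. Put $\mu=\sum_{y\in\mathcal Y\setminus\{q\}}e^{s_y}>0$, so that $Z-e^{s_\perp}=\mu+e^{s_q}$ and $Z-e^{s_q}=\mu+e^{s_\perp}$. The partial derivatives of $C_q$ in $s_q$ and $s_\perp$ give

$$
\eta_q=h(s_q),\qquad\alpha=h(s_\perp),\tag{6}
$$

where, with $Z$ and $\mu$ held at their values at $\boldsymbol s$,

$$
h(t)=(1-\alpha)\frac{e^t}{Z}+\alpha\frac{e^t}{\mu+e^t}.\tag{7}
$$

By (5), the exchanged vector $\boldsymbol s'$ is also a minimizer. It has top label $r$ and the same $Z$ and $\mu$, hence the same $h$. Applying (6) to $\boldsymbol s'$ gives

$$
\eta_r=h(s'_r)=h(s_q)=\eta_q,
$$

which is the first claim. As a convex combination of strictly increasing functions, $h$ is strictly increasing. Therefore

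$$
\varphi(\boldsymbol s)=\perp\iff s_\perp>s_q\iff h(s_\perp)>h(s_q)\iff\alpha>\eta_r,
$$

which is the second claim. ∎

## B. Proof of Proposition 4.2

The equality is the first equation of (6). The inequality follows from $\psi^q_{\mathcal Y^\perp}(\boldsymbol s)<\psi^q_{\mathcal Y}(\boldsymbol s)$ and $\alpha=h(s_\perp)<1$. ∎

The second equation of (6) rearranges to $\alpha=1/(1+\rho)$ with $\rho=\mu Z/\big(e^{s_\perp}(\mu+e^{s_\perp})\big)$. This is the expert estimator of Wei et al. (2024, Proposition 4.2).

For an example, take $K=2$, $(\eta_1,\eta_2)=(6/11,5/11)$, and an expert who always predicts label 1, so that $\alpha=6/11$. Let $(s_1,s_2,s_\perp)=(\log2,0,\log2)$. Substitution gives $\nabla C_1(\boldsymbol s)=0$. The function $C_1$ is convex, being a linear function plus a nonnegative combination of log-sum-exp functions, so $\boldsymbol s$ minimizes it. For any $\boldsymbol v$, (5) supplies a vector $\boldsymbol v'$ with top label 1 such that

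$$
C(\boldsymbol v)\ge C(\boldsymbol v')=C_1(\boldsymbol v')\ge C_1(\boldsymbol s)=C(\boldsymbol s).
$$

Thus $\boldsymbol s$ minimizes $C$, while $\psi^1_{\mathcal Y}(\boldsymbol s)=2/3>6/11=\eta_1$.

## C. Proof of Proposition 4.3

Fix $\boldsymbol x$ and write $\eta_\perp=\alpha$. Let $\boldsymbol s=g(\boldsymbol x)$, $j=\varphi(\boldsymbol s)$, $i=f^*(\boldsymbol x)$ and $\delta=\eta_i-\eta_j\ge0$. We construct $\tilde{\boldsymbol s}$ with

$$
C(\tilde{\boldsymbol s})\le C(\boldsymbol s)-\delta^2/2.\tag{8}
$$

If $\delta=0$, take $\tilde{\boldsymbol s}=\boldsymbol s$. Suppose now that $\delta>0$. If $j$ is a label, set $q=j$. If $j=\perp$, then $i=r$. In that case (5) lets us replace $\boldsymbol s$ by $\boldsymbol s'$, whose decision is still $\perp$, and set $q=r$. In either case $q$ is a top label and $s_j\ge s_i$.

Write $(s_i,s_j)=(c-u,c+u)$ with $u\ge0$, and let $v=\max(u,\delta)$. Define $\tilde{\boldsymbol s}$ by $(\tilde s_i,\tilde s_j)=(c+v,c-v)$, keeping the other scores. This preserves $e^{s_i}e^{s_j}$ and multiplies $e^{s_i}+e^{s_j}$ by

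$$
\theta=\frac{\cosh v}{\cosh u}\in[1,\cosh\delta].
$$

In particular, the new normalizer satisfies $\tilde Z\le\theta Z$. There is also a label $k$ such that

$$
(\tilde Z-e^{\tilde s_\perp})(\tilde Z-e^{\tilde s_k})\le\theta\,(Z-e^{s_\perp})(Z-e^{s_q}).\tag{9}
$$

- If $\{i,j\}=\{q,\perp\}$, take $k=q$. The original product is $\mu^2+\mu(e^{s_i}+e^{s_j})+e^{s_i}e^{s_j}$, with $\mu$ as in Appendix A. Only its middle term changes, by the factor $\theta$.
- Otherwise $j=q$ and $i$ is a label, and we take $k=i$. The first factor grows by a factor of at most $\theta$. In the second, the summand $e^{c-u}$ is replaced by $e^{c-v}\le e^{c-u}$.

The linear part of (3) decreases by $\delta(u+v)\ge\delta^2$. By (4), (9) and $\tilde Z\le\theta Z$,

$$
C(\tilde{\boldsymbol s})\le C_k(\tilde{\boldsymbol s})\le C(\boldsymbol s)-\delta^2+\log\theta .
$$

Since $\log\theta\le\log\cosh\delta\le\delta^2/2$, this proves (8).

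The construction is measurable in $\boldsymbol x$, so it defines a scoring function $\tilde g$. Integrating (8) and applying Jensen's inequality gives

$$
R^\perp_{\rm DCE}(g)\ge R^\perp_{\rm DCE}(\tilde g)+\tfrac12\mathbb E[\delta^2]\ge\inf_{g'}R^\perp_{\rm DCE}(g')+\tfrac12(\mathbb E[\delta])^2 .
$$

Finally, $\mathbb E[\delta]=R^\perp_{01}(\varphi\circ g)-R^\perp_{01}(f^*)$. ∎
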